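# Likelihood Ratio Gradient Estimation with Universal Variance Bounds for Lévy Processes with Unimodal Jumps

Claude

*Autonomous unpublished manuscript*

**Abstract**

We construct explicit unbiased weights for sensitivities with respect to the drift, the maturity and the Lévy measure, without using a marginal density. The Lévy measure is assumed star unimodal, as it is for every selfdecomposable law on $\mathbb{R}^d$. The weight exists whenever a self-normalized moment of the jumps and a weighted norm of the perturbation are finite, and these two quantities bound its variance with absolute constants. For a symmetric Lévy measure and an even relative perturbation $h$, the variance is at most $24d\|h\|_\infty^2$, whatever the maturity and the jump activity, even when the perturbed path laws are mutually singular. The order in $d$ is optimal, and unimodality cannot be dropped. Without symmetry, the Fisher information matrix for location is at most four times the expected inverse of the quadratic variation. In dimension one, for bounded $h$, we bound the least possible variance from both sides in terms of the characteristic function.

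*Keywords:* Fisher information; Greeks; Hellinger distance; integration by parts; Lévy process; likelihood ratio method; selfdecomposable distribution.

*2020 Mathematics Subject Classification:* 60G51, 60E07, 60H07, 62B10, 91G60.

## 1 Introduction

The likelihood ratio method writes a sensitivity as
$$\partial_\theta\mathbb{E}_\theta[\Phi(X)]=\mathbb{E}_\theta[\Phi(X)W],$$
with one weight $W$ serving all payoffs $\Phi$, continuous or not. Kawai [11] obtained such weights for all four parameters of the Meixner process, and hence for the maturity, by differentiating its explicit density. He also noted that the known integration-by-parts arguments were inapplicable or impractical for that model.

Most Lévy processes have no explicit density, and the available substitutes have restrictions. A change of measure on path space requires the relative perturbation $h$ of the Lévy measure $\nu$ to lie in $L^2(\nu)$; see Sato [17, Section 33], Last [14] and Trabs [18]. Under infinite activity this excludes the maturity, the overall intensity and the stability index. Scaling arguments such as those of [13] concern special families. The transform methods of Glasserman and Liu [9] are general but approximate. The Fisher information has been analyzed asymptotically for models that are close to stable in small time [1, 12], and the main total variation comparison of Mariucci and Reiß [16] uses a Gaussian component.

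In this paper we show that monotonicity of the Lévy density along rays can replace the explicit marginal density. Theorem 3.1 gives a single formula for the weight and a variance bound with absolute constants. For a Lévy process $\{X_t\}$ in $\mathbb{R}^d$ with such a Lévy measure, it has the following consequences.

- The Fisher information matrix of $X_T$ for location is at most $4\,\mathbb{E}\big[[X]_T^{-1}\big]$, where $[X]$ is the quadratic variation.
- If $\nu$ is symmetric and $h$ is even, the weight has variance at most $24d\|h\|_\infty^2$. For a symmetric process, the information about the maturity is at most $24d/T^2$.
- Under such perturbations the marginal law is Lipschitz in Hellinger distance, with constant $\sqrt{6d}$.
- For real pure jump processes of infinite activity, the least variances for location and for maturity are determined by the characteristic function, up to absolute constants and a factor $9$ in time.

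By comparison, the path space weight has variance $T\int h^2d\nu$, which for the maturity grows in proportion to the number of jumps retained. We know of no earlier bound on the Fisher information in such directions that is uniform over the model. Our weight is an infinite series when the activity is infinite. We prove that it converges in $L^2$, but we do not study the cost of simulating it.

The construction begins by turning a perturbation of $\nu$ into a displacement of the jumps. We then replace this displacement by the smallest one that has the same effect on their sum, which is a least squares problem. Integration by parts in the jump variables goes back to Bismut [4] and Carlen and Pardoux [5]. It was applied to Greeks in [3, 7], following the Wiener space work [8], and inverting a Gram matrix is standard in that theory. Bounding the information of a marginal through a well chosen vector field is also the idea of Ball, Barthe and Naor [2]. Two features of the present argument produce the universal constants. Jumps may be created at size zero, so no localization is needed. Moreover, the leave-one-out identities of regression analysis [6] make the singular factors cancel in the variance.

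Section 2 fixes the setting. Section 3.1 contains the formula and its variance bound, Section 3.2 the universal inequalities, and Section 3.3 the lower bounds. Examples are given in Section 4.

## 2 Preliminaries

We write $|\cdot|$ for the Euclidean norm and $\|\cdot\|_2$ for the norm of $L^2(\mathbb{P})$. For a positive semidefinite matrix $B$, let $B^+$ be its pseudoinverse, and put
$$y^\top B^{-1}y:=\lim_{\varepsilon\downarrow0}y^\top(B+\varepsilon I)^{-1}y\in[0,\infty],\qquad P_B(y):=\frac{y^\top B^{-1}y}{1+y^\top B^{-1}y}\in[0,1],$$
where $\infty/\infty=1$.

Let $X$ be infinitely divisible in $\mathbb{R}^d$ with triplet $(b,A,\nu)$, so that $\mathbb{E}[e^{i\langle\xi,X\rangle}]=e^{\psi(\xi)}$ with
$$\psi(\xi)=i\langle b,\xi\rangle-\tfrac12\langle\xi,A\xi\rangle+\int\big(e^{i\langle\xi,x\rangle}-1-i\langle\xi,x\rangle1_{\{|x|\le1\}}\big)\nu(dx).$$
For a Lévy process at time $T$, the factor $T$ is absorbed into the triplet. We call $\nu$ *star unimodal* if, for some Lévy measure $M$,
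$$\nu(C)=\int M(dy)\int_0^1 1_C(uy)\,du.\tag{2.1}$$
This is Khinchine's representation of a measure whose radial densities are nonincreasing. The corresponding laws are Jurek's $s$-selfdecomposable laws, and they include all selfdecomposable laws [10]. For $d=1$, condition (2.1) says that $\nu$ has a density which is nonincreasing in $|x|$ on each half line.

A *direction* is a pair $(c,h)$, with $c\in\mathbb{R}^d$ and $h$ a real function satisfying $\int(|x|^2\wedge1)|h|\,d\nu<\infty$. It represents the derivatives $\partial_\theta b=c$ and $\partial_\theta\nu=h\nu$, that is,
$$\dot\psi(\xi)=i\langle c,\xi\rangle+\int\big(e^{i\langle\xi,x\rangle}-1-i\langle\xi,x\rangle1_{\{|x|\le1\}}\big)h(x)\nu(dx).$$
A *weight* for $\dot\psi$ is a real random variable $W\in L^2(\mathbb{P})$ such that
$$\mathbb{E}\big[e^{i\langle\xi,X\rangle}W\big]=\dot\psi(\xi)e^{\psi(\xi)},\qquad\xi\in\mathbb{R}^d.\tag{2.2}$$
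All weights are centered and have the same conditional expectation given $X$, called the score. The variance $\mathcal I$ of the score is the Fisher information, and it is the least variance of a weight. We set $\mathcal I=\infty$ if no weight exists.

**Lemma 2.1.** *Let $\psi_\theta(\xi)$ be continuously differentiable in a real parameter $\theta$ for each $\xi$. Suppose that $\partial_\theta\psi_\theta$ has a weight $W_\theta$, with $\|W_\theta\|_2$ locally bounded. If $\Phi$ is measurable and $\Phi(X)^2$ is uniformly integrable locally in $\theta$, then $\mathbb{E}_\theta[\Phi(X)]$ is continuously differentiable, with derivative $\mathbb{E}_\theta[\Phi(X)W_\theta]$.*

*Proof.* Work on a compact parameter interval. For trigonometric polynomials the claim is (2.2). By the theorems of Lusin and Fejér, a measurable function bounded by one is a limit, in measure for any given finite measure, of trigonometric polynomials bounded by one. Hence the law of $X$ is Lipschitz in $\theta$ for total variation.

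These laws thus form a compact set, and are uniformly absolutely continuous with respect to one probability measure. After truncating $\Phi$, we obtain trigonometric polynomials $f_n$ with $\sup_\theta\mathbb{E}_\theta|f_n(X)-\Phi(X)|^2\to0$. The functions $\mathbb{E}_\theta[f_n(X)]$ and their derivatives then converge uniformly. $\square$

We use the following facts about a Poisson process $\eta=\{z_j\}$ with diffuse intensity $\lambda$; see [15]. For a random field $g(z)=g(z,\eta)$, write $g_j:=g(z_j,\eta\setminus\{z_j\})$ and $g_j^{(k)}:=g(z_j,\eta\setminus\{z_j,z_k\})$. The Mecke formula states that $\mathbb{E}\sum_jg_j=\mathbb{E}\int g\,d\lambda$.

The divergence $\delta$ is the adjoint of $F\mapsto F(\eta\cup\{z\})-F(\eta)$. It is a closed operator from $L^2(\mathbb{P}\otimes\lambda)$ to $L^2(\mathbb{P})$. For integrable $g$ in its domain,
$$\delta(g)=\sum_jg_j-\int g\,d\lambda.\tag{2.3}$$
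If $\lambda$ is finite and $g$ is bounded by a polynomial in the number of points, then $g$ is in the domain and
$$\mathbb{E}[\delta(g)^2]=\mathbb{E}\sum_jg_j^2+\mathbb{E}\sum_{j\ne k}\big(g_j-g_j^{(k)}\big)\big(g_k-g_k^{(j)}\big).\tag{2.4}$$

## 3 Main Results

Unless stated otherwise, $\nu$ satisfies (2.1). Let $\eta$ be a Poisson process of points $z=(v,y)\in(0,1)\times\mathbb{R}^d$ with intensity $\lambda=dv\,M(dy)$, and let $N$ be an independent standard normal vector. Split each $y$ into two pieces,
$$x:=(1-v)y,\qquad r:=vy.$$
Each of $\{x_j\}$ and $\{r_j\}$ is a Poisson process with intensity $\nu$. With $\Lambda_n:=\{1/n<|y|<n\}$, we realize $X$ as
$$X=b+A^{1/2}N+\lim_{n}\Big(\sum_{z_j\in\Lambda_n}x_j-\int_{\Lambda_n}x1_{\{|x|\le1\}}d\lambda\Big).$$
Set
$$Q:=A+\sum_jx_jx_j^\top,\qquad G:=A+\sum_jr_jr_j^\top.$$
Thus $Q$ is the quadratic variation, and $G$ has the same law. We measure a perturbation by
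$$\|h\|_*^2:=\int M(dy)\,\mathbb{E}[P_Q(y)]\int_0^1h(uy)^2du.$$
Since $P_G(vy)\ge v^2P_G(y)$, the Mecke formula gives
$$\int\mathbb{E}[P_Q(y)]M(dy)\le3\,\mathbb{E}\sum_jr_j^\top G^+r_j\le3d.$$
Therefore
$$\|h\|_*^2\le3d\|h\|_\infty^2.\tag{3.1}$$

### 3.1 The Weight and Its Variance

Let $(c,h)$ be a direction with $\|h\|_*<\infty$, and define
$$\bar h(z):=\frac1v\int_0^vh((1-u)y)\,du.$$
Hardy's inequality and Fubini's theorem give, for $M$-almost every $y$,
$$\int_0^1\bar h^2dv\le4\int_0^1h(uy)^2du,\qquad\int_0^1\bar h\,v\,dv=\int_0^1h(uy)\,u\,du.\tag{3.2}$$
With $c_n:=c-\int_{\Lambda_n}h(x)x1_{\{|x|\le1\}}d\lambda$, put
$$Y:=\lim_n\Big(c_n+\sum_{z_j\in\Lambda_n}h(x_j)x_j\Big),\qquad Z:=\lim_n\Big(c_n+\sum_{z_j\in\Lambda_n}\bar h_jr_j\Big).$$
These limits exist in probability. Indeed, $\mathbb{E}[P_Q(y)]$ is at least a positive multiple of $|y|^2\wedge1$, so
$$\int(|y|^2\wedge1)\big(h(x)^2+\bar h^2\big)d\lambda<\infty.\tag{3.3}$$
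By (3.2), both sums over $|y|\le1$ are compensated, and hence converge in $L^2$. The sums over $|y|>1$ are finite.

Define the random fields
$$p(z):=r^\top(G+rr^\top)^+r,\qquad a(z):=r^\top(G+rr^\top)^+(Z+\bar hr),$$
where we also allow $v=1$. At the points of $\eta$ they equal
$$p_j=r_j^\top G^+r_j,\qquad a_j=r_j^\top G^+Z.$$
In the language of regression, these are the leverages and the fitted values. Note that $\sum_jp_j\le d$.

**Theorem 3.1.** *Let $\nu$ be star unimodal, and suppose that $\|h\|_*<\infty$ and $\mathbb{E}[Y^\top Q^{-1}Y]<\infty$. Then*
$$W:=\langle N,A^{1/2}G^+Z\rangle+\lim_n\bigg[\sum_{z_j\in\Lambda_n}\big(p_jh(x_j)+2(1-p_j)a_j\big)-\int_{1/n<|y|<n}a(1,y)M(dy)\bigg]\tag{3.4}$$
*exists in $L^2$ and is a weight for the direction $(c,h)$. It satisfies*
$$\|W\|_2\le2\,\mathbb{E}[Y^\top Q^{-1}Y]^{1/2}+16\|h\|_*.\tag{3.5}$$
*If $h$ is bounded, then also*
$$\|W\|_2\le2\,\mathbb{E}[Z^\top G^{-1}Z]^{1/2}+\sqrt{8d}\,\|h\|_\infty.\tag{3.6}$$

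*Proof.* Put
$$g:=p\,h(x)+2(1-p)a,\qquad\omega:=\max(|h(x)|,2|\bar h|).$$
We shall show that $W=\langle N,A^{1/2}G^+Z\rangle+\delta(g)$ has the stated properties.

In Steps 1–3, assume that $M$ is finite with bounded support, $h$ is bounded and $A$ is invertible. All fields are then bounded by polynomials in the number of points. For a constant $c_0$ we have
$$Z=c_0+\sum_j\bar h_jr_j,\qquad\dot\psi(\xi)=i\langle c_0,\xi\rangle+\int(e^{i\langle\xi,x\rangle}-1)h(x)\,d\lambda.$$

*Step 1: unbiasedness.* Let $f=e^{i\langle\xi,\cdot\rangle}$, and let $\chi$ be either $\bar h$ or $a$. By duality, integration by parts in $v$ and the Mecke formula,
$$\begin{aligned}\mathbb{E}\big[f(X)\,\delta(\partial_v(v\chi))\big]&=\mathbb{E}\int\big(f(X+(1-v)y)-f(X)\big)\partial_v(v\chi)\,d\lambda\\&=\mathbb{E}\int\langle\nabla f(X+x),r\rangle\chi\,d\lambda=\mathbb{E}\Big\langle\nabla f(X),\sum_j\chi_jr_j\Big\rangle.\end{aligned}\tag{3.7}$$
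There is no boundary term, because $v\chi$ vanishes at $v=0$ and the increment of $f$ vanishes at $v=1$. Since $\partial_v(v\bar h)=h(x)$, the choice $\chi=\bar h$ gives
$$\dot\psi(\xi)e^{\psi(\xi)}=\mathbb{E}\langle\nabla f(X),Z\rangle.$$

Next, let $\zeta:=r^\top G^{-1}Z$. The Sherman–Morrison formula gives $p=P_G(r)$ and $a=(1-p)\zeta+p\bar h$. Moreover,
$$v\partial_vp=2p(1-p),\qquad v\partial_v\zeta=\zeta,\qquad v\partial_v\bar h=h(x)-\bar h.$$
It follows that
$$v\partial_va=(a-p\bar h)+p(h(x)-\bar h)+2p(\bar h-a),$$
and so $\partial_v(va)=g$. As $\sum_ja_jr_j=Z-AG^{-1}Z$, formula (3.7) yields
$$\mathbb{E}[f(X)\delta(g)]=\mathbb{E}\langle\nabla f(X),Z-AG^{-1}Z\rangle.$$
Gaussian integration by parts gives
$$\mathbb{E}\big[f(X)\langle N,A^{1/2}G^{-1}Z\rangle\big]=\mathbb{E}\langle\nabla f(X),AG^{-1}Z\rangle.$$
Adding these two identities proves (2.2).

*Step 2: the variance.* We claim that for every Borel set $C$,
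$$\mathbb{E}[\delta(g1_C)^2]\le\mathbb{E}\int_C\big(2|a|+\sqrt{2p}\,\omega\big)^2d\lambda.\tag{3.8}$$
Let $H_{jk}:=r_j^\top G^{-1}r_k$. From $\sum_kr_kr_k^\top\preceq G$ we get $\sum_kH_{jk}^2\le p_j$. Hence
$$\sum_{k\ne j}H_{jk}^2\le p_j(1-p_j),\qquad|H_{jk}|\le\tfrac12\quad(k\ne j).\tag{3.9}$$

Put $e_j:=\bar h_j-a_j$ and $s_j:=h(x_j)-2a_j$. Deleting the point $z_k$ gives, by Sherman–Morrison,
$$p_j^{(k)}=p_j+\frac{H_{jk}^2}{1-p_k},\qquad a_j^{(k)}=a_j-\frac{H_{jk}e_k}{1-p_k}.$$
Let $\tau:=H_{jk}^2/((1-p_j)(1-p_k))$. Then $1-p_j^{(k)}=(1-\tau)(1-p_j)$, so $0\le\tau<1$, and
$$g_j-g_j^{(k)}=(1-p_j)\Big(-\tau s_j+2(1-\tau)\frac{H_{jk}e_k}{1-p_k}\Big).$$
This difference can be large when $p_k$ is close to one. However, the product in (2.4) equals
$$H_{jk}^2\big(\tau s_js_k+4(1-\tau)^2e_je_k\big)-2(1-\tau)H_{jk}^3\Big(\frac{s_je_j}{1-p_j}+\frac{s_ke_k}{1-p_k}\Big).$$

Let $m_j:=\max(|s_j|,2|e_j|)$. Since $\tau+(1-\tau)^2\le1$ and $|H_{jk}|\le1/2$, the absolute value of this product is at most
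$$\frac{H_{jk}^2}{2}\Big(m_j^2+m_k^2+\frac{m_j^2}{1-p_j}+\frac{m_k^2}{1-p_k}\Big).$$
By (3.9), its sum over ordered pairs of distinct points in $C$ is at most $\sum_{z_j\in C}p_j(2-p_j)m_j^2$.

Finally, $|g_j|\le2(1-p_j)|a_j|+p_j\omega_j$ and $m_j\le2|a_j|+\omega_j$. The plane vectors $(1-p,\sqrt{p(2-p)})$ and $(p,\sqrt{p(2-p)})$ have lengths $1$ and $\sqrt{2p}$. The triangle inequality therefore gives
$$g_j^2+p_j(2-p_j)m_j^2\le\big(2|a_j|+\sqrt{2p_j}\,\omega_j\big)^2.$$
Together with (2.4), this proves (3.8).

*Step 3: comparison of $Z$ with $Y$.* We claim that
$$\mathbb{E}[Z^\top G^{-1}Z]^{1/2}\le\mathbb{E}[Y^\top Q^{-1}Y]^{1/2}+5\|h\|_*.\tag{3.10}$$
Let $Y':=c_0+\sum_jh(r_j)r_j$. The reflection $v\mapsto1-v$ shows that $(Y',G)$ has the law of $(Y,Q)$. Put
$$\gamma:=\bar h-h(r),\qquad V:=Z-Y'=\sum_j\gamma_jr_j.$$
By (3.2),
$$\int_0^1\gamma v\,dv=0,\qquad\Gamma^2:=\mathbb{E}\int P_G(y)\gamma^2d\lambda\le9\|h\|_*^2.$$

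Let $\sigma^2:=\mathbb{E}[V^\top G^{-1}V]$ and $w:=p\gamma+(1-p)v\,y^\top G^{-1}V$. Then $w_j=r_j^\top G^{-1}V$, so
$$\sigma^2=\mathbb{E}\int\gamma w\,d\lambda,\qquad\mathbb{E}\int w^2d\lambda\le\sigma^2.$$
In the first integral we may subtract $\gamma(1-P_G(y))v\,y^\top G^{-1}V$, whose integral in $v$ is zero. With $\rho:=(P_G(y)-p)/(1-p)\in[0,P_G(y)]$, this gives
$$\sigma^2=\mathbb{E}\int\big(p\gamma^2+\rho\gamma(w-p\gamma)\big)d\lambda\le\Gamma^2+\Gamma\sigma.$$
Thus $\sigma\le\frac{1+\sqrt5}{2}\Gamma\le5\|h\|_*$, and (3.10) follows.

*Step 4: the general case.* Apply Steps 1–3 with $\lambda$ restricted to $\Lambda_n$, with $h1_{\{|h|\le n\}}$ in place of $h$, and with $A+\varepsilon I$ in place of $A$. Keep $b$, $c$, $\eta$ and $N$, and extend the fields by zero outside $\Lambda_n$. We let $n\to\infty$ and then $\varepsilon\downarrow0$.

For fixed $\varepsilon$, the approximations of $X,Y,Z,Q,G$ converge in probability. The forms $Y^\top Q^{-1}Y$ and $Z^\top G^{-1}Z$ are uniformly integrable, for the following two reasons.

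- The deterministic terms together with the sums over $|y_j|\le1$ converge in $L^2$, while the inverse matrices are bounded by $1/\varepsilon$.
- For the sums over $|y_j|>1$, we use $(\sum t_jr_j)^\top G^{-1}(\sum t_jr_j)\le\sum t_j^2$ and its analogue for $Q$. The resulting bounds converge in $L^1$ by (3.2) and (3.3).

Both forms therefore converge in $L^1$. Since $p\le P_G(y)\le|y|^2/(\varepsilon+|y|^2)$, the fields $\sqrt p\,\omega$ and $p\,h(x)$ converge in $L^2(\mathbb{P}\otimes\lambda)$. For the same reason, the approximating starred norms have a limit not exceeding $\|h\|_*$.

Now let $\varepsilon\downarrow0$. Monotone convergence proves (3.10) in general, and also gives the $L^2$ convergence of $\sqrt p\,\omega$ and $p\,h(x)$. In particular, $Z$ lies in the range of $G$ almost surely, and $(G+\varepsilon I)^{-1}Z\to G^+Z$. At every stage,
$$\sum_ja_j^2+|A^{1/2}G^+Z|^2=Z^\top G^{-1}Z.\tag{3.11}$$
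In each of the two limits, $G^+Z$ converges in probability and the right side of (3.11) is uniformly integrable. As $\sum_j|r_j|^2<\infty$ almost surely, the Mecke formula shows that $a$ converges in $L^2(\mathbb{P}\otimes\lambda)$. So does $g$, and the Gaussian term converges in $L^2(\mathbb{P})$.

By (3.8), the approximations of $\delta(g1_C)$ stay bounded in $L^2$. The graph of $\delta$ is weakly closed. Hence $g1_C$ lies in the domain, the divergences converge weakly, and (3.8) holds in general. Identity (2.2) also passes to the limit, since $e^{i\langle\xi,X\rangle}$ converges strongly in $L^2$ and $\dot\psi e^\psi$ converges pointwise.

Taking $C$ to be the complement of $\Lambda_n$ in (3.8) shows that $\delta(g1_{\Lambda_n})\to\delta(g)$ in $L^2$. Also, $\int_0^1g\,dv=a(1,y)$. For $y$ in the range of $G$ this is the calculation of Step 1; otherwise $p=1$, $a=\bar h$ and $g=h(x)$. Formula (3.4) now follows from (2.3).

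The Gaussian term is orthogonal to $\delta(g)$. Thus (3.8), (3.11) and Minkowski's inequality give
$$\|W\|_2\le2\,\mathbb{E}[Z^\top G^{-1}Z]^{1/2}+\Big(2\,\mathbb{E}\sum_jp_j\omega_j^2\Big)^{1/2}.$$
The last term is at most $\sqrt{8d}\,\|h\|_\infty$, which proves (3.6). By $p\le P_G(y)$, $\omega^2\le h(x)^2+4\bar h^2$ and (3.2), it is also at most $\sqrt{34}\,\|h\|_*$. Together with (3.10), this proves (3.5). $\square$

Inequality (3.8) also controls truncation of the outer series in (3.4). Stopping it at level $n$ changes $\mathbb{E}[\Phi(X)W]$ by at most
$$\|\Phi(X)\|_2\Big(\mathbb{E}\sum_{z_j\notin\Lambda_n}\big(2|a_j|+\sqrt{2p_j}\,\omega_j\big)^2\Big)^{1/2}.$$

### 3.2 Universal Bounds

We begin with location, which corresponds to the delta of an option. No symmetry is needed here.

**Corollary 3.2.** *Let $\nu$ be star unimodal, and let $Q$ be almost surely invertible with integrable inverse. Then the Fisher information matrix $J$ of $X$ for location satisfies*
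$$J\preceq4\,\mathbb{E}[Q^{-1}].$$

*Proof.* Take $h=0$, so that $Y=c$. Then (3.5) gives $c^\top Jc\le4\,\mathbb{E}[c^\top Q^{-1}c]$ for every $c$. $\square$

If $X$ also has finite variance, its covariance is $\mathbb{E}[Q]$. The Cramér–Rao inequality then completes the dimension-free estimate
$$(\mathbb{E}[Q])^{-1}\preceq J\preceq4\,\mathbb{E}[Q^{-1}].$$

Under symmetry, the bound for bounded perturbations of the Lévy measure does not depend on the model at all.

**Corollary 3.3.** *Let $\nu$ be symmetric and star unimodal, and let $h$ be even and bounded. Then the direction $(0,h)$ has the weight (3.4), and*
$$\mathcal I\le\mathbb{E}[W^2]\le24\,d\,\|h\|_\infty^2.$$
*For a symmetric Lévy process with star unimodal Lévy measure, the Fisher information of $X_T$ about $T$ is at most $24d/T^2$ for every $T>0$.*

*Proof.* We may take $M$ symmetric, and then $c_n=0$. Independent sign changes of the $y_j$ preserve the law of $\eta$ and leave $G$ and the $\bar h_j$ unchanged. The partial sums $Z_n$ of $Z$ therefore satisfy
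$$\mathbb{E}\big[Z_n^\top(G+\varepsilon I)^{-1}Z_n\big]=\mathbb{E}\sum_{z_j\in\Lambda_n}\bar h_j^2\,r_j^\top(G+\varepsilon I)^{-1}r_j\le d\|h\|_\infty^2.$$
Fatou's lemma gives the same bound for $\mathbb{E}[Z^\top G^{-1}Z]$, and the argument applies equally to $(Y,Q)$. By (3.1), Theorem 3.1 applies, and (3.6) yields
$$\mathbb{E}[W^2]\le(2+2\sqrt2)^2d\|h\|_\infty^2.$$

For the derivative $T\partial_T$, take $h=1$ and add the Gaussian weight $(|N|^2-d)/2$. This term is orthogonal to $W$ and has variance $d/2$. Finally, $(2+2\sqrt2)^2+1/2<24$. $\square$

A weight for $X$ remains a weight, for the same $\dot\psi$, after an independent summand is added to $X$. Consequently, the two Lévy measures compared below need be neither symmetric nor unimodal.

**Corollary 3.4.** *Let $\mu_0$ and $\mu_1$ have triplets $(b,A,\nu_0)$ and $(b,A,\nu_1)$. Suppose that $\nu_0,\nu_1\ge\nu$ and $\nu_1-\nu_0=h\nu$, where $\nu$ is symmetric and star unimodal and $h$ is even and bounded. Then*
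$$\Big(\int\big(\sqrt{d\mu_1}-\sqrt{d\mu_0}\big)^2\Big)^{1/2}\le\sqrt{6d}\,\|h\|_\infty.$$

*Proof.* Let $X$ have triplet $(b,A,\nu)$, and let $W$ be given by Corollary 3.3. For $s\in[0,1]$, let $X_s'$ be independent of $(X,W)$, with triplet $(0,0,(1-s)\nu_0+s\nu_1-\nu)$. Let $\phi_\varepsilon$ be the centered normal density with covariance $\varepsilon I$, and put
$$f_s:=\mathbb{E}[\phi_\varepsilon(\cdot-X-X_s')].$$
Fourier inversion and (2.2) give $\partial_sf_s=\mathbb{E}[W\phi_\varepsilon(\cdot-X-X_s')]$. By the Cauchy–Schwarz inequality, $\int(\partial_sf_s)^2/f_s\le\mathbb{E}[W^2]$. Integrating $\partial_s\sqrt{f_s}$ in $s$, we get
$$\|\sqrt{f_1}-\sqrt{f_0}\|_{L^2(dx)}\le\tfrac12\|W\|_2.$$
Now let $\varepsilon\downarrow0$ and use the lower semicontinuity of the Hellinger distance under weak convergence. $\square$

### 3.3 Sharpness

In one dimension, the bound of Theorem 3.1 can be read from the characteristic function and compared with a lower bound. For $t>0$, define
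$$K_t:=\sup_{\xi\in\mathbb{R}}|\dot\psi(\xi)|\,e^{t\operatorname{Re}\psi(\xi)}.$$

**Theorem 3.5.** *Let $d=1$, let $\nu$ be star unimodal, and let $(c,h)$ be a direction with $h$ bounded. Then*
$$K_1\le\sqrt{\mathcal I}\le5K_{1/9}+42\|h\|_\infty.$$
*When the right side is finite, it also bounds $\|W\|_2$ for the weight (3.4).*

*Proof.* The lower bound follows from (2.2). For the upper bound, assume $K_{1/9}<\infty$, and set
$$L(s):=As+\int(1-e^{-sx^2})\nu(dx),\qquad m(s):=c+\int h(x)x\big(e^{-sx^2}-1_{\{|x|\le1\}}\big)\nu(dx).$$
Tilting by $e^{-sQ}$ changes the jump intensity to $e^{-sx^2}\nu(dx)$. Hence
$$\begin{aligned}\mathbb{E}[Y^2/Q]&=\int_0^\infty e^{-L(s)}\Big(m(s)^2+\int h^2x^2e^{-sx^2}d\nu\Big)ds\\&\le\int_0^\infty m^2e^{-L}ds+\|h\|_\infty^2,\end{aligned}$$
because the inner integral is at most $\|h\|_\infty^2L'(s)$.

We use the elementary inequalities
$$1-\cos t\le\tfrac94(1-e^{-t^2}),\qquad|\sin t-te^{-t^2}|\le2(1-e^{-t^2}).$$
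The first gives $|\dot\psi(\sqrt s)|\le K_{1/9}e^{L(s)/4}$. The second gives $|\operatorname{Im}\dot\psi(\sqrt s)-\sqrt s\,m(s)|\le2\|h\|_\infty L(s)$. Therefore
$$\sqrt s\,|m(s)|\le Re^{L(s)/4},\qquad R:=K_{1/9}+3\|h\|_\infty.$$
Also, $\sqrt s\,|m'(s)|\le\|h\|_\infty L'(s/2)$, since $|t|e^{-t^2/2}\le1$.

Integrate by parts on any compact subinterval of $(0,\infty)$, and use $L(s)\ge L(s/2)$. This gives
$$\begin{aligned}\int m^2e^{-L}ds&=\big[sm^2e^{-L}\big]+\int sm^2L'e^{-L}ds-2\int smm'e^{-L}ds\\&\le R^2+2R^2+\tfrac{16}{3}R\|h\|_\infty.\end{aligned}$$
As $\|h\|_\infty\le R/3$, we obtain $\mathbb{E}[Y^2/Q]\le5R^2$. By (3.5) and (3.1),
$$\|W\|_2\le2\sqrt5\,R+16\sqrt3\,\|h\|_\infty\le5K_{1/9}+42\|h\|_\infty.\qquad\square$$

**Corollary 3.6.** *Let $\{X_t\}$ be a real Lévy process with star unimodal Lévy measure, and let $\varphi_T$ be the characteristic function of $X_T$.*

*(i) The Fisher information $J_T$ for location satisfies*
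$$\sup_\xi|\xi\varphi_T(\xi)|\le\sqrt{J_T}\le5\sup_\xi|\xi\varphi_{T/9}(\xi)|.$$

*(ii) Suppose that the process has infinite activity and no Gaussian part, and put $D_T:=\sup_\xi|T\partial_T\varphi_T(\xi)|$. Then the Fisher information $\mathcal I_T$ about $T$ satisfies*
$$e^{-1}\le D_T\le T\sqrt{\mathcal I_T}\le160\,D_{T/9}.$$

*Proof.* For (i), take $(c,h)=(1,0)$ in Theorem 3.5. For (ii), take $\dot\psi=\psi$, so that $h=1$, $K_1=D_T$ and $K_{1/9}=9D_{T/9}$. The Lévy measure is infinite and absolutely continuous, so $-\operatorname{Re}\psi$ is unbounded by the Riemann–Lebesgue lemma. It therefore takes the value $1$, which gives $D_T\ge e^{-1}$ for every $T$. Finally, $45+42e<160$. $\square$

The order $d$ in Corollary 3.3 is optimal. Take $d$ independent copies of a symmetric process as in Corollary 3.6(ii). Their joint Lévy measure is star unimodal and their informations add, to a total of at least $e^{-2}d/T^2$.

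Unimodality cannot be dropped, even for $d=1$. Let $\nu$ put unit masses at $\pm t_1,\dots,\pm t_n$, where the $t_k$ are rationally independent. Then $X$ determines $n$ independent and identically distributed differences of Poisson variables. The information in the direction $(0,1)$ is thus a positive multiple of $n$.

Smoothness of the Lévy density does not restore a universal bound. If the laws obtained by smoothing these atoms had information at most $B^2$, then $|\partial_\theta\mathbb{E}_\theta f(X)|\le B\|f(X)\|_2$ would hold for every trigonometric polynomial $f$. This inequality passes to the atomic limit, which is impossible for large $n$.

## 4 Illustrations

**Meixner process.** The Meixner law is selfdecomposable, so (3.4) provides integration-by-parts weights for its location and maturity at all parameter values. Let $\psi_1$ be the exponent at time one, and let $m=\mathbb{E}[X_1]$. The explicit characteristic function in [11] shows that $-\operatorname{Re}\psi_1(\xi)$ is comparable to $\xi^2\wedge|\xi|$, and that $\operatorname{Im}\psi_1(\xi)-m\xi=O(\xi^2\wedge|\xi|)$. Corollary 3.6 gives
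$$J_T\asymp T^{-2}+T^{-1},\qquad\mathcal I_T\asymp T^{-2}+m^2T^{-1},\qquad T>0,$$
with constants depending on the parameters. The weights (3.4) attain these orders throughout the passage from the Cauchy regime to the Gaussian regime.

**Tempered stable processes.** Let $\nu(dx)=\kappa_\pm e^{-\ell_\pm|x|}|x|^{-1-\alpha}dx$ on the two half lines, with $\kappa_\pm,\ell_\pm>0$ and $0<\alpha<2$. The parameters $\kappa_\pm$, $\ell_\pm$ and $\alpha$ correspond to
$$h=\kappa_\pm^{-1}1_{\{\pm x>0\}},\qquad h=-|x|1_{\{\pm x>0\}},\qquad h=-\ln|x|.$$
Only the second of these lies in $L^2(\nu)$.

Here $M(dy)=(1+\alpha+\ell_\pm|y|)\nu(dy)$. Since $L(s)$ grows at least like $s^{\alpha/2}$, the variable $Q^{-1}$ has all moments. Thus $\mathbb{E}[P_Q(y)]=O(y^2\wedge1)$, and $\|h\|_*<\infty$ in each case. The small-jump part of $Y$ has a finite fourth moment, and its large-jump part is controlled as in Step 4. Hence the right side of (3.5) is finite, locally uniformly in the parameters. By Lemma 2.1, formula (3.4) gives unbiased sensitivities of every bounded measurable payoff with respect to all five parameters, including the stability index.

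**Path-dependent payoffs.** Let $\{U_t\}$ be a Lévy process with symmetric star unimodal Lévy measure. Let $X=\int_0^TF(t)\,dU_t\in\mathbb{R}^d$, where $F$ is a bounded deterministic matrix function. This covers discrete monitoring, weighted averages and Ornstein–Uhlenbeck processes. The Lévy measure of $X$ is again symmetric and star unimodal. An even bounded perturbation $h$ for $U$ induces one for $X$ with no larger supremum norm. Any $d$ such linear observations therefore admit a weight of variance at most $24d\|h\|_\infty^2$, regardless of the monitoring dates.

For continuous averages, no unimodality of the underlying process is required. If $U$ is any Lévy process, with Lévy measure $M$, then
$$\int_0^1U_t\,dt=\int_0^1(1-t)\,dU_t$$
has the Lévy measure (2.1). Theorem 3.1 thus applies to geometric Asian payoffs in any exponential Lévy model, subject only to its two finiteness conditions. These hold automatically for even bounded perturbations of a symmetric $M$.

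## References

[1] Aït-Sahalia, Y., Jacod, J. (2008) Fisher's information for discretely sampled Lévy processes, *Econometrica*, **76**(4) 727-761.

[2] Ball, K., Barthe, F., Naor, A. (2003) Entropy jumps in the presence of a spectral gap, *Duke Mathematical Journal*, **119**(1) 41-63.

[3] Bally, V., Bavouzet, M.-P., Messaoud, M. (2007) Integration by parts formula for locally smooth laws and applications to sensitivity computations, *Annals of Applied Probability*, **17**(1) 33-66.

[4] Bismut, J.-M. (1983) Calcul des variations stochastique et processus de sauts, *Zeitschrift für Wahrscheinlichkeitstheorie und verwandte Gebiete*, **63**, 147-235.

[5] Carlen, E., Pardoux, E. (1990) Differential calculus and integration by parts on Poisson space, in *Stochastics, Algebra and Analysis in Classical and Quantum Dynamics*, Kluwer, 63-73.

[6] Cook, R.D., Weisberg, S. (1982) *Residuals and Influence in Regression*, Chapman and Hall.

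[7] El-Khatib, Y., Privault, N. (2004) Computations of Greeks in a market with jumps via the Malliavin calculus, *Finance and Stochastics*, **8**(2) 161-179.

[8] Fournié, E., Lasry, J.M., Lebuchoux, J., Lions, P.L., Touzi, N. (1999) Applications of Malliavin calculus to Monte Carlo methods in finance, *Finance and Stochastics*, **3**(4) 391-412.

[9] Glasserman, P., Liu, Z. (2010) Estimating Greeks in simulating Lévy-driven models, *Journal of Computational Finance*, **14**(2).

[10] Jurek, Z.J. (1985) Relations between the s-selfdecomposable and selfdecomposable measures, *Annals of Probability*, **13**(2) 592-608.

[11] Kawai, R. (2012) Likelihood ratio gradient estimation for Meixner distribution and Lévy processes, *Computational Statistics*, doi:10.1007/s00180-011-0288-7.

[12] Kawai, R., Masuda, H. (2011) On the local asymptotic behavior of the likelihood function for Meixner Lévy processes under high-frequency sampling, *Statistics & Probability Letters*, **81**(4) 460-469.

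[13] Kawai, R., Takeuchi, A. (2011) Greeks formulas for an asset price model with gamma processes, *Mathematical Finance*, **21**(4) 723-742.

[14] Last, G. (2014) Perturbation analysis of Poisson processes, *Bernoulli*, **20**(2) 486-513.

[15] Last, G. (2016) Stochastic analysis for Poisson processes, in *Stochastic Analysis for Poisson Point Processes* (G. Peccati and M. Reitzner, eds.), Springer, 1-36.

[16] Mariucci, E., Reiß, M. (2018) Wasserstein and total variation distance between marginals of Lévy processes, *Electronic Journal of Statistics*, **12**(2) 2482-2514.

[17] Sato, K. (1999) *Lévy Processes and Infinitely Divisible Distributions*, Cambridge University Press.

[18] Trabs, M. (2015) Information bounds for inverse problems with application to deconvolution and Lévy models, *Annales de l'Institut Henri Poincaré, Probabilités et Statistiques*, **51**(4) 1620-1650.
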